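# A conservation law for thin near-field reflectors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the near-field parallel reflector problem when the targets are periodic and the mirror is about as close to them as they are to each other. As the period tends to zero, the limit shapes of the mirror are exactly the entropy solutions of a stationary scalar conservation law. The flux would be constant for optimal transport, whereas for the reflector it can approximate any curve up to a positive factor. Shocks are realized by exact mirrors with a step. As an application, we give a planar example with $N$ targets in which the stability constant of the Laguerre cells is $e^{\Theta(\sqrt N)}$.

## 1. Introduction

The subject of this paper is the shape of a mirror placed very close to the points that it illuminates. A vertical beam of intensity $\mu$ leaves the plane $\mathbb R^d\times\{0\}$, where physically $d=2$. It must be sent back to a discrete subset $Y$ of the same plane, each $y\in Y$ receiving a mass $\nu_y$. As in [1, 7], the mirror is the graph of an envelope of paraboloids with foci in $Y$:
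$$u_r(x)=\max_{y\in Y}G(x,y,r_y),\qquad G(x,y,r)=\frac r2-\frac{|x-y|^2}{2r}.$$
The ray issued from $x$ reaches the maximizer $T_r(x)$. If $H_y(r)$ is the mass received by $y$, the problem reads $H(r)=\nu$. This is a generated Jacobian equation in the sense of Trudinger [14].

Gallouët, Mérigot and Thibert [7] solve it by a damped Newton algorithm. They assume that each $r_y$ (their $1/\psi(y)$) exceeds all source–target distances, which keeps the mirror far from the targets. They also observe that $H$, unlike its counterpart in optimal transport, is not invariant under the addition of constants. We ask what this loss of invariance does to a *thin* mirror, whose height is comparable to the spacing of the targets.

**Periodic optimal transport.** Let $\mu$ and $\nu$ be periodic, and replace $G$ by $r-|x-y|^2/2$. The periodic solutions then differ by constants, so they all have the same transport map. Transport problems are also rigid and stable:

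- Entire convex solutions of the Monge–Ampère equation with positive periodic data are quadratic plus periodic [3].
- With $N$ targets, the total measure of the symmetric differences between two Laguerre diagrams is at most $4N$ times the $\ell^1$ distance between their masses [2, Theorem 1.3].

**Thin mirrors.** The reflector problem has one periodic solution for each mean height $h$, and its ray map $T_h$ depends on $h$. So does, in general, the mean displacement of light over a period cell $P$,
$$\Phi(h)=\int_P(x-T_h(x))\,d\mu(x).$$
Shrink the period by a factor $\varepsilon$, and multiply the prescribed masses by $1+\varepsilon f(x)+o(\varepsilon)$. We prove that the profiles $h(x)$ which can be approached by mirrors of local mean height $\varepsilon h(x)$ are exactly the entropy solutions of
$$\operatorname{div}\Phi(h)=f. \tag{CL}$$
An equation of Monge–Ampère type therefore has a first-order hyperbolic limit.

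In Section 2 we construct $\Phi$, and in Section 3 we prove the limit theorem (Theorem 12). Section 4 determines which pairs of periodic mirrors can be joined by an exact solution (Theorem 15). In Section 5 we show that, even for a uniform beam, the fluxes are dense among all curves up to a positive factor (Corollary 17). Both properties listed above then fail. There are bounded entire mirrors which are not periodic, and the constant $4N$ has to be replaced by $e^{\Theta(\sqrt N)}$ (Theorem 19).

The starting point is that $H$ can be written as a monotone finite volume scheme. We then borrow several ideas from conservation laws: the entropy flux of Crandall and Majda [4], Kruzhkov's doubling of variables [9], and Rezakhanlou's derivation of local equilibrium from ordering [13]. The closest results that we know concern viscous conservation laws with a given periodic flux. Dalibard [5] homogenized them by using periodic solutions in place of constants, and Dalibard and Kang [6] constructed their standing shocks. Discrete shocks go back to Jennings [8]. For generated Jacobian equations, regular solutions are known to be ordered [12], but we know of no earlier result on a hyperbolic limit, on shocks, or on exponential instability.

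## 2. Periodic near-field reflector problem

Let $d\ge2$. Let $\Lambda\subset\mathbb R^d$ be a lattice whose half-open fundamental parallelepiped $P\ni0$ has volume $1$ and diameter $D$. The source $\mu$ has a continuous, positive, $\Lambda$-periodic density, and $\mu(P)=1$. The set $Y$ is a disjoint union of classes $Y_i=y_i+\Lambda$, $1\le i\le m$. Each $y\in Y_i$ has mass $\nu_y=\nu_i>0$, and $\sum_i\nu_i=1$.

**Notations.** We write $\chi$ for the indicator function of $P$, $B(z,\varrho)$ for the closed ball, and $\vee,\wedge$ for maximum and minimum. We set $\operatorname{sgn}0=0$. The positive constants $c,C$ may change from line to line.

### 2.1. Mass function

**Definition 1** (Mirror). A *mirror* is a family of radii $r:Y\to(0,\infty)$, bounded above and away from zero. Its Laguerre cells and their masses are
$$\operatorname{Lag}_y(r)=\{x: G(x,y,r_y)=u_r(x)\},\qquad H_y(r)=\mu(\operatorname{Lag}_y(r)).$$

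The physical mirrors are those with $u_r>0$. We do not need this condition in the proofs, and the examples of Section 5 satisfy it.

**Lemma 2.** *Consider mirrors with radii in a fixed interval $[r_-,r_+]\subset(0,\infty)$.*

1. *There is $R_0$ such that $\operatorname{Lag}_y(r)\subset B(y,R_0)$.*
2. *Distinct cells meet in null sets, and for each $\varrho>0$ there is $C$ such that*
$$\mu\big(\{T_r\ne T_{r'}\}\cap B(z,\varrho)\big)\le C\max_{Y\cap B(z,\varrho+R_0)}|r-r'|.$$
*In particular, $H_y$ is continuous under pointwise convergence.*
3. *If $r\le r'$ and $r_y=r'_y$, then $\operatorname{Lag}_y(r')\subset\operatorname{Lag}_y(r)$.*

*Proof.* Every point is within distance $D$ of each class, so $u_r\ge-D^2/(2r_-)$. On $\operatorname{Lag}_y(r)$ we have $|x-y|^2=r_y^2-2r_yu_r(x)$, which gives (1). Property (3) follows from $\partial_rG\ge1/2$.

For (2), take distinct $y,y'\in B(z,\varrho+R_0)$ and write
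$$p(x)=G(x,y,r_y)-G(x,y',r_{y'})=\alpha|x-z|^2+\beta\cdot(x-z)+\gamma .$$
It suffices to show that $\{|p|\le t\}\cap B(z,\varrho)$ has volume at most $Ct$. Since $\beta=(y-y')/r_y-2\alpha(y'-z)$, we have $|\alpha|+|\beta|\ge c$. If $|\beta|\ge4\varrho|\alpha|$, the derivative of $p$ in the direction of $\beta$ is at least $|\beta|/2\ge c$ on the ball, and the bound follows. Otherwise $|\alpha|\ge c$ and $p=\alpha|x-x_0|^2+\gamma'$ with $|x_0-z|\le2\varrho$. The bound then follows in polar coordinates, because $d\ge2$. ∎

The next two statements are periodic variants of standard comparison and existence arguments; compare [1, 7, 12].

**Lemma 3** (Strong comparison). *If $r\le r'$ and $H(r)=H(r')=\nu$, then either $r=r'$ or $r<r'$ everywhere.*

*Proof.* Suppose that $S=\{y:r_y=r'_y\}$ is neither empty nor $Y$. Let
$$g=\max_{y\in S}G(\cdot,y,r_y)-\max_{y\notin S}G(\cdot,y,r_y),$$
and define $g'$ likewise from $r'$. The maxima are locally finite, so $g$ and $g'$ are continuous and $g'<g$. All cells have positive mass, so $g$ takes both signs. Looking near a boundary point of $\{g>0\}$, we see that the open set $\{g'<0<g\}$ is not empty. It is covered by the cells $\operatorname{Lag}_y(r)$, $y\in S$, and misses the cells $\operatorname{Lag}_y(r')$, $y\in S$. By Lemma 2(3), some $y\in S$ has $H_y(r')<H_y(r)$, a contradiction. ∎

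### 2.2. Periodic mirrors and their flux

A periodic mirror is a vector $r\in(0,\infty)^m$, and its masses satisfy $\sum_iH_i(r)=1$.

**Proposition 4.** *For each $h\in\mathbb R$ there is a unique periodic mirror $s^h$ with $H(s^h)=\nu$ and $\int_Pu_{s^h}\,dx=h$. Each map $h\mapsto s^h_y$ is an increasing homeomorphism from $\mathbb R$ onto $(0,\infty)$.*

*Proof.* Fix $\alpha>0$. Let $\mathcal A$ be the set of periodic mirrors with $r_1=\alpha$ and $H_i(r)\le\nu_i$ for $i\ge2$. When $r_1=\alpha$, the cell of $y_i$ lies in a ball of radius $(r_i^2+r_iD^2/\alpha)^{1/2}$. Hence $\mathcal A$ contains some $r^0$. For $r\in\mathcal A$ the cell of $y_1$ is not empty, which forces $r_i-D^2/r_i\le\alpha$.

We can therefore maximize $\sum_ir_i$ on the compact set $\{r\in\mathcal A:r\ge r^0\}$. A maximizer solves $H(r)=\nu$, since $r_i$ could be increased if $H_i(r)<\nu_i$ for some $i\ge2$. The same construction prescribes any other coordinate.

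If $r,r'$ are periodic solutions, then $H(r\vee r')\le\nu$ by Lemma 2(3). Summing over $i$ gives equality. By Lemma 3, $r$ and $r'$ are equal or strictly ordered. Thus each coordinate is an increasing bijection from the set of solutions onto $(0,\infty)$, and the coordinates are continuous functions of one another. The mean height is continuous and strictly increasing along this curve. It tends to $-\infty$ when the radii tend to $0$, and to $+\infty$ when they tend to $\infty$. ∎

**Definition 5** (Levels and flux). The *levels* of a mirror $r$ are the numbers $\ell_y$ defined by $r_y=s_y^{\ell_y}$. We identify mirrors with bounded functions $\ell:Y\to\mathbb R$, and write $u_\ell,T_\ell,H(\ell)$. Every constant $h$ then satisfies $H(h)=\nu$. The *flux* is the continuous function
$$\Phi(h)=\int_P(x-T_h(x))\,d\mu(x).$$

The following lemma is our source of non-periodic mirrors.

**Lemma 6.** *Let $\delta>0$ and $g:Y\to[k_0,k_1]$. There is a solution $\ell:Y\to[k_0,k_1]$ of*
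$$H_y(\ell)=\nu_y\big(1+\delta(g_y-\ell_y)\big),\qquad y\in Y, \tag{1}$$
*such that the map $g\mapsto\ell$ is nondecreasing and commutes with translations by $\Lambda$.*

*Proof.* Call $\ell:Y\to[k_0,k_1]$ a subsolution if it satisfies (1) with $\le$. The constant $k_0$ is one. By Lemma 2, subsolutions are stable under maxima and pointwise limits. Since $Y$ is countable, there is a largest one, $\ell$, and it depends on $g$ as stated.

Suppose that its inequality is strict at $y$. If $\ell_y<k_1$, a small increase of $\ell_y$ gives a larger subsolution. If $\ell_y=k_1$, then $H_y(\ell)\ge H_y(k_1)=\nu_y$, while the right side of (1) is at most $\nu_y$. Both cases are impossible. ∎

## 3. Limit of thin mirrors

We first write $H-\nu$ as a divergence and derive an entropy identity. We then show that a thin mirror is close to a periodic one near most points, and finally pass to the limit. In this section all levels, including the constants $k$, lie in a fixed interval $[-M,M]$. We set $R=2R_0+D$.

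### 3.1. Conservative form of $H$

Spread the light along the segments $[x,T_\ell(x)]$ and average over one period:
$$j_\ell(z)=\int_{\mathbb R^d}\int_0^1(x-T_\ell(x))\,\chi\big(z-(1-t)x-tT_\ell(x)\big)\,dt\,d\mu(x).$$

**Proposition 7.** *The fields $j_\ell$ are uniformly bounded, $j_k\equiv\Phi(k)$ for each constant $k$, and*
$$\operatorname{div}j_\ell=\sum_y(H_y(\ell)-\nu_y)\,\chi(\cdot-y). \tag{2}$$
*There is a bounded nondecreasing function $\omega$ with $\omega(0^+)=0$ such that*
$$|j_\ell(z)-j_{\ell'}(z)|\le\omega\Big(\max_{Y\cap B(z,R)}|\ell-\ell'|\Big). \tag{3}$$
*For levels in an interval where $h\mapsto s^h$ is Lipschitz, one can take $\omega(t)=O(t)$.*

*Proof.* Only points $x\in B(z,R_0+D)$ contribute to $j_\ell(z)$. Boundedness and (3) thus follow from Lemma 2 and the uniform continuity of $h\mapsto s^h$. The identity $j_k=\Phi(k)$ follows from $T_k(x+e)=T_k(x)+e$ for $e\in\Lambda$, and from $\sum_{e\in\Lambda}\chi(\cdot-e)=1$.

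For a test function $\phi$, set $\bar\phi(p)=\int_{p+P}\phi$. Integrating along the segments gives
$$-\int\nabla\phi\cdot j_\ell=\int\big(\bar\phi(T_\ell(x))-\bar\phi(x)\big)\,d\mu(x)=\sum_yH_y(\ell)\bar\phi(y)-\int\bar\phi\,d\mu .$$
By periodicity, $\int\bar\phi\,d\mu=\int\phi=\sum_y\nu_y\bar\phi(y)$. This proves (2). ∎

Set $q_\ell^k=j_{\ell\vee k}-j_{\ell\wedge k}$ and $Q(h,k)=\Phi(h\vee k)-\Phi(h\wedge k)$.

**Proposition 8** (Entropy identity). *There are numbers $\Delta_y^k(\ell)\ge0$ such that*
$$\operatorname{div}q^k_\ell=\sum_y\Big(\operatorname{sgn}(\ell_y-k)\,(H_y(\ell)-\nu_y)-\Delta^k_y(\ell)\Big)\chi(\cdot-y), \tag{4}$$
$$|H_y(\ell\vee k)-\nu_y|\le|H_y(\ell)-\nu_y|+\Delta^k_y(\ell). \tag{5}$$

*Proof.* By (2), identity (4) holds with
$$\Delta_y^k=\begin{cases}[H_y(\ell)-H_y(\ell\vee k)]+[H_y(\ell\wedge k)-\nu_y]&\text{if }\ell_y>k,\\ [\nu_y-H_y(\ell\vee k)]+[H_y(\ell\wedge k)-\nu_y]&\text{if }\ell_y=k,\\ [\nu_y-H_y(\ell\vee k)]+[H_y(\ell\wedge k)-H_y(\ell)]&\text{if }\ell_y<k.\end{cases}$$
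Since $\nu_y=H_y(k)$, every bracket is nonnegative by Lemma 2(3). The first bracket gives (5). ∎

### 3.2. Local equilibrium

The next lemma shows that a mirror pays a fixed price each time it crosses a level.

**Lemma 9.** *For all $L,\eta>0$ there are $L',c>0$ with the following property. If $B(z,L)$ contains targets $y,y'$ with $\ell_y\le k$ and $\ell_{y'}\ge k+\eta$, then*
$$\sum_{p\in Y\cap B(z,L')}\Big(|H_p(\ell)-\nu_p|+\Delta_p^k(\ell)\Big)\ge c .$$

*Proof.* Otherwise there are counterexamples with $L'\to\infty$ and $c\to0$. After lattice translations and extraction, $z$ is bounded, $y$ and $y'$ are fixed, and $k$ and $\ell$ converge pointwise. By (5), the limit satisfies $H(\ell\vee k)=\nu$. But $\ell\vee k\ge k$, with equality at $y$ and strict inequality at $y'$. This contradicts Lemma 3. ∎

We now rescale. Since $G$ is $1$-homogeneous, the graph of $\varepsilon u_\ell(\cdot/\varepsilon)$ sends the mass $\varepsilon^dH_y(\ell)$ of the rescaled beam to the point $\varepsilon y$. For a family of mirrors $(\ell^\varepsilon)$, define the *profile* and the local oscillation by
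$$h^\varepsilon(x)=\int_{x/\varepsilon+P}u_{\ell^\varepsilon},\qquad \operatorname{osc}^\varepsilon(x)=\operatorname*{osc}_{Y\cap B(x/\varepsilon,R)}\ell^\varepsilon .$$
For each class $i$, define two step functions by
$$h_i^\varepsilon=\ell^\varepsilon_y,\qquad f_i^\varepsilon=\frac{H_y(\ell^\varepsilon)-\nu_y}{\varepsilon\nu_y}\qquad\text{on }\varepsilon(y+P),\quad y\in Y_i .$$
By locality and monotonicity, $h^\varepsilon(x)$ and $h_i^\varepsilon(x)$ lie between the extreme values of $\ell^\varepsilon$ on $B(x/\varepsilon,R)$. In particular, $|h^\varepsilon-h_i^\varepsilon|\le\operatorname{osc}^\varepsilon$.

**Proposition 10.** *Let $U\subset\mathbb R^d$ be open, and let the $f_i^\varepsilon$ be bounded in $L^1_{\rm loc}(U)$ as $\varepsilon\to0$. Then $\operatorname{osc}^\varepsilon\to0$ in $L^1_{\rm loc}(U)$, and for each $k$,*
$$\operatorname{div}\big(Q(h^\varepsilon,k)+E_k^\varepsilon\big)=\sum_i\nu_i\operatorname{sgn}(h_i^\varepsilon-k)f_i^\varepsilon-D_k^\varepsilon . \tag{6}$$
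*Here $D^\varepsilon_k\ge0$ is bounded in $L^1_{\rm loc}(U)$, and $|E_k^\varepsilon|\le2\omega(\operatorname{osc}^\varepsilon)$. The same holds with $\sum_i\nu_iQ(h_i^\varepsilon,k)$ in place of $Q(h^\varepsilon,k)$.*

*Proof.* Identity (6) is (4) for the field $q^k_{\ell^\varepsilon}(\cdot/\varepsilon)$, with
$$D_k^\varepsilon=\varepsilon^{-1}\sum_y\Delta_y^k(\ell^\varepsilon)\chi(\cdot/\varepsilon-y).$$
In both versions the bound on $E^\varepsilon_k$ comes from (3). Testing (6) with a nonnegative cutoff bounds $D_k^\varepsilon$ in $L^1_{\rm loc}(U)$. Hence, for each compact $K\subset U$,
$$\varepsilon^d\sum_{\varepsilon y\in K}\Big(|H_y(\ell^\varepsilon)-\nu_y|+\Delta_y^k(\ell^\varepsilon)\Big)=O(\varepsilon). \tag{7}$$
If $\operatorname{osc}^\varepsilon(x)\ge2\eta$, then Lemma 9 applies at $z=x/\varepsilon$, with $L=R$ and some $k$ in the finite set $\eta\mathbb Z\cap[-M,M]$. Integrate its conclusion in $x$ and use (7). The set $\{\operatorname{osc}^\varepsilon\ge2\eta\}$ then has measure $O(\varepsilon)$ in each compact subset of $U$. Since $\operatorname{osc}^\varepsilon\le2M$, the result follows. ∎

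### 3.3. Convergence to the conservation law

**Definition 11.** Let $U$ be open and $f\in L^\infty(U)$. A *thin family with source $f$* is a family of mirrors $(\ell^\varepsilon)$ with uniformly bounded levels, such that $f_i^\varepsilon\to f$ in $L^1_{\rm loc}(U)$ for every $i$ as $\varepsilon\to0$. A function $h\in L^\infty(U)$ is an *entropy solution* of (CL) if
$$\operatorname{div}Q(h,k)\le\operatorname{sgn}(h-k)f\quad\text{in }\mathcal D'(U),\text{ for all }k\in\mathbb R. \tag{8}$$

Taking $k>\|h\|_\infty$ and $k<-\|h\|_\infty$ in (8) gives (CL).

**Theorem 12** (Shapes of thin mirrors). *Let $U\subset\mathbb R^d$ be open and $f\in L^\infty(U)$.*

1. *Every limit in $L^1_{\rm loc}(U)$, along a sequence $\varepsilon\to0$, of the profiles of a thin family with source $f$ is an entropy solution of (CL).*
2. *Every entropy solution of (CL) is the limit in $L^1_{\rm loc}(U)$ of the profiles of a thin family with source $f$.*
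3. *Suppose that the levels of a thin family lie in a compact interval $I$ on which $\Phi$ is nondegenerate: for each $\xi\neq0$, the function $\xi\cdot\Phi$ is constant on no subinterval. Then every sequence $\varepsilon\to0$ has a subsequence along which the profiles converge in $L^1_{\rm loc}(U)$.*

*Proof.* **Step 1. Limits are entropy solutions.** By Proposition 10, each $h_i^\varepsilon$ converges to the limit $h$, and $E_k^\varepsilon\to0$. Enlarging $M$ if needed, we pass to the limit in (6) and obtain (8) whenever $\{h=k\}$ is a null set. Only countably many values of $k$ remain. We approach each of them from above and from below, and average the two resulting inequalities.

**Step 2. Construction of mirrors.** Let $h$ be an entropy solution, and extend $h$ and $f$ by zero. Set $M=\|h\|_\infty+\|f\|_\infty$. Fix $\lambda\ge1$, let $g=h+f/\lambda$, and let $g_y$ be the mean of $g$ on $\varepsilon(y+P)$. The associated step functions $g_i^\varepsilon$ tend to $g$ in $L^1_{\rm loc}$.

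Lemma 6 with $\delta=\varepsilon\lambda$ gives mirrors $\ell^\varepsilon$ with $|\ell^\varepsilon|\le M$ and $f_i^\varepsilon=\lambda(g_i^\varepsilon-h_i^\varepsilon)$. Proposition 10 applies to them, and
$$f_i^\varepsilon(x)-f(z)=\lambda\big(g_i^\varepsilon(x)-g(z)\big)-\lambda\big(h_i^\varepsilon(x)-h(z)\big). \tag{9}$$

Take $0\le\phi\in C_c^\infty(U)$ and a mollifier $\vartheta_\sigma$, and set $\zeta(x,z)=\phi(x)\vartheta_\sigma(x-z)$. We add two inequalities:

- the second version of (6), with $k=h(z)$, tested with $\zeta(\cdot,z)$ and integrated in $z$;
- inequality (8), with $k=h_i^\varepsilon(x)$, tested with $\zeta(x,\cdot)$, integrated in $x$ and averaged with the weights $\nu_i$.

The function $Q$ is symmetric, and $\nabla_x\zeta+\nabla_z\zeta=\vartheta_\sigma\nabla\phi$. Using (9), we get
$$\begin{aligned}\lambda\sum_i\nu_i\iint|h_i^\varepsilon(x)-h(z)|\,\zeta\le{}&\lambda\sum_i\nu_i\iint|g_i^\varepsilon(x)-g(z)|\,\zeta+2\iint\omega(\operatorname{osc}^\varepsilon(x))\,|\nabla_x\zeta|\\&+\sum_i\nu_i\iint|\Phi(h_i^\varepsilon(x))-\Phi(h(z))|\,|\nabla\phi(x)|\,\vartheta_\sigma(x-z).\end{aligned}$$
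Let $\varepsilon\to0$ and then $\sigma\to0$. Translations are continuous in $L^1_{\rm loc}$ for the fixed functions $g$, $h$ and $\Phi(h)$. Therefore
$$\lambda\limsup_{\varepsilon\to0}\int\phi\,|h^\varepsilon-h|\le\limsup_{\varepsilon\to0}\int|\nabla\phi|\,|\Phi(h^\varepsilon)-\Phi(h)|. \tag{10}$$

**Step 3. Removal of the penalty.** The right side of (10) is bounded independently of $\lambda$. For every compact $K\subset U$, it follows that $\limsup_\varepsilon\|h^\varepsilon-h\|_{L^1(K)}\to0$ as $\lambda\to\infty$. Since $\Phi$ is uniformly continuous on $[-M,M]$, the right side of (10) then tends to zero. A second use of (10) gives
$$\lim_{\lambda\to\infty}\ \limsup_{\varepsilon\to0}\ \lambda\|h^\varepsilon-h\|_{L^1(K)}=0 .$$
By (9) with $z=x$, the same iterated limit of $\|f_i^\varepsilon-f\|_{L^1(K)}$ vanishes. A diagonal choice $\lambda=\lambda(\varepsilon)$ proves (2).

**Step 4. Compactness.** We use two known results.

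- Murat's lemma [10]: a sequence bounded in $W^{-1,\infty}_{\rm loc}$ is precompact in $H^{-1}_{\rm loc}$ if it is the sum of a sequence bounded in $L^1_{\rm loc}$ and a sequence precompact in $H^{-1}_{\rm loc}$.
- Panov's theorem [11]: let $\Phi:\mathbb R\to\mathbb R^d$ be continuous and nondegenerate. A bounded sequence $(h^\varepsilon)$ in $L^\infty(U)$ is precompact in $L^1_{\rm loc}(U)$ if $\operatorname{div}\Phi(h^\varepsilon\vee k)$ is precompact in $H^{-1}_{\rm loc}(U)$ for every $k$.

In (6), $E_k^\varepsilon\to0$ in $L^2_{\rm loc}$. By Murat's lemma, $\operatorname{div}Q(h^\varepsilon,k)$ is precompact in $H^{-1}_{\rm loc}$. Taking $k=-M$, so is $\operatorname{div}\Phi(h^\varepsilon)$. Finally,
$$2\Phi(h\vee k)=Q(h,k)+\Phi(h)+\Phi(k).$$
Panov's theorem applies after a modification of $\Phi$ outside $I$, which changes none of these divergences. ∎

**Remark 13** (Meaning of the hypotheses). If $0<u_r\le b$ and $H_y(r)\ge\nu_y/2$, then $c\le r_y\le2b$, because $u_r(y)\ge r_y/2$ and $\operatorname{Lag}_y(r)\subset B(y,r_y)$. For such mirrors, the bound on the levels means that the physical height is $O(\varepsilon)$. This bound defines the regime under study, and we do not claim that it can be met for every $f$. No condition is imposed outside $U$, so by locality the theorem also describes the interior of a finite reflector.

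## 4. Mirrors with a step

Theorem 12(2) matches the prescribed masses up to a relative error $o(\varepsilon)$ in the mean. We now construct planar shocks which solve $H(\ell)=\nu$ exactly. Fix a unit vector $n$, and write $\Phi_n=\Phi\cdot n$. A *slab* is a set $\{t<x\cdot n<t'\}$.

**Lemma 14.** *Let $V$ be a bounded vector field with bounded divergence, and let $t_1\le t_2$. Suppose that*

- *$\operatorname{div}V\ge0$ on $\{t_1-1<x\cdot n<t_2+1\}$;*
- *$V\cdot n\ge c_1$ on $\{t_1-1<x\cdot n<t_1\}$;*
- *$V\cdot n\le c_2$ on $\{t_2<x\cdot n<t_2+1\}$.*

*Let $Z_\varrho$ be the part of $\{t_1<x\cdot n<t_2\}$ within distance $\varrho$ of $\mathbb Rn$, and let $A_\varrho$ be the area of its base. Then*
$$c_2-c_1\ge\limsup_{\varrho\to\infty}\frac1{A_\varrho}\int_{Z_\varrho}\operatorname{div}V\ge0 .$$

*Proof.* Test with the product of a cutoff in $x\cdot n$ and a cutoff in the distance to $\mathbb Rn$. Both are equal to $1$ on $Z_\varrho$ and decrease linearly to $0$ over a length $1$. The lateral term is $O(\varrho^{d-2})=o(A_\varrho)$. ∎

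Call $\ell$ *monotone* if $\ell_{y+e}\ge\ell_y$ for every $e\in\Lambda$ with $e\cdot n\ge0$. On each class, such a mirror is a nondecreasing function of $y\cdot n$. It therefore has periodic limits as $y\cdot n\to\pm\infty$.

**Theorem 15** (Steps). *Let $h_-<h_+$. There is a mirror with $H(\ell)=\nu$ and $\ell_y\to h_\pm$ as $y\cdot n\to\pm\infty$ if and only if*
$$\Phi_n(h_-)=\Phi_n(h_+)<\Phi_n(k)\qquad\text{for all }k\in(h_-,h_+). \tag{11}$$
*In that case, the mirror can be chosen monotone, with levels in $[h_-,h_+]$.*

These are the Rankine–Hugoniot condition and the strict Oleinik condition for (CL).

*Proof.* **Step 1. Necessity.** The field $j_\ell$ is divergence free, and it tends to $\Phi(h_\pm)$ as $x\cdot n\to\pm\infty$. Lemma 14, applied to $\pm j_\ell$, gives the equality in (11).

For $k\in(h_-,h_+)$, the field $V=-q_\ell^k$ has divergence $\sum_y\Delta^k_y\chi(\cdot-y)\ge0$. The difference between the limits of $V\cdot n$ at $+\infty$ and at $-\infty$ is $2(\Phi_n(k)-\Phi_n(h_+))$. For $L$ large, every ball of radius $L$ centred on $n^\perp$ contains a level below $k$ and a level above $(k+h_+)/2$. By Lemma 9, the mass of $\operatorname{div}V$ per unit area in some fixed slab is bounded below by a positive constant. Lemma 14 gives the strict inequality.

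**Step 2. Construction.** Assume (11). Let $g_y=h_+$ if $y\cdot n>0$, and $g_y=h_-$ otherwise. The solution $\ell^\delta:Y\to[h_-,h_+]$ given by Lemma 6 is monotone. Its periodic limit $\ell^+$ at $+\infty$ solves (1) with $g=h_+$. Summing over the classes gives $\sum_i\nu_i(h_+-\ell_i^+)=0$, so $\ell^+=h_+$. In the same way, its limit at $-\infty$ is $h_-$.

Fix $k\in(h_-,h_+)$ and $e\in\Lambda$ with $e\cdot n>0$. Choose $z_\delta\in\mathbb Ze$ such that
$$\ell^\delta_{y_1+z_\delta}\le k<\ell^\delta_{y_1+z_\delta+e}.$$
Along a sequence $\delta\to0$, the translates $\ell^\delta_{\cdot+z_\delta}$ converge pointwise to a monotone solution of $H(\ell)=\nu$. By Proposition 4, its periodic limits are constants $k_\pm$, and $h_-\le k_-\le k\le k_+\le h_+$.

**Step 3. Identification of the limits.** By (11), it suffices to prove that $\Phi_n(\kappa)\le\Phi_n(h_+)$ for $\kappa\in\{k_-,k_+\}$.

Let $\eta>0$. We have $|\ell-\kappa|<\eta$ on a half-space. By monotonicity, the values of $\ell^\delta$ on a slab are controlled by two values in each class, one on each side of the slab. Hence, for small $\delta$ in the sequence, $|\ell^\delta-\kappa|\le\eta$ on an entire slab of width $2R+2D+4$. By (3),
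$$j_{\ell^\delta}\cdot n\ge\Phi_n(\kappa)-\omega(\eta)$$
on a slab of width $1$ that avoids $\{|x\cdot n|\le D\}$.

By (1) and (2), $\operatorname{div}j_{\ell^\delta}$ is nonnegative on $\{x\cdot n>D\}$ and nonpositive on $\{x\cdot n<-D\}$. If our slab lies in the first region, apply Lemma 14 to $j_{\ell^\delta}$ and let $t_2\to+\infty$. Otherwise apply it to $-j_{\ell^\delta}$ and let $t_1\to-\infty$. In both cases $\Phi_n(\kappa)-\omega(\eta)\le\Phi_n(h_\pm)$. We conclude by letting $\eta\to0$. ∎

## 5. Application to a uniform beam

It remains to see that $\Phi$ can be nonlinear. From now on, $\mu$ is the Lebesgue measure.

### 5.1. Computation of the flux

Let $R_*=\max_x\operatorname{dist}(x,\Lambda)$. A *hole* is a point at distance $R_*$ from $\Lambda$ which is interior to the convex hull of its nearest lattice points. Examples are the centres of the cubes of $\mathbb Z^d$ and the centres of the triangles of the triangular lattice.

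Set $\mathsf r(t,a)=t+\sqrt{t^2+a}$. This is the radius for which $G(x,y,\mathsf r)=t$ when $|x-y|^2=a$. Let $u^0$ be the periodic mirror of mean height $h$ for the target set $\Lambda$ alone. Its minimum $t=t(h)$ is attained at the holes, and its radius is $r_1=\mathsf r(t,R_*^2)$. The map $h\mapsto t(h)$ is an increasing homeomorphism. Fix a compact interval $I$ of positive length on which $t>0$, and put
$$\varphi_a(h)=1-\frac{\mathsf r(t,R_*^2)}{\mathsf r(t,a)} .$$

We add faint targets near the holes. Let $y_1=0$. For $2\le i\le m$, let $y_i=x_i-z_i$, where $x_i$ is a hole and $z_i\ne0$, the $y_i$ being distinct modulo $\Lambda$. Their masses are $\nu_i=\tau\theta_i$ with $\theta_i>0$, and $\nu_1=1-\tau\sum_{i\ge2}\theta_i$.

**Proposition 16.** *There is $\varrho_0\in(0,R_*)$, depending only on $\Lambda$ and $I$, such that the following holds if all $|z_i|<\varrho_0$. As $\tau\to0$, uniformly for $h\in I$,*
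$$s_1^h\to r_1,\qquad s_i^h\to r_i:=\mathsf r(t,|z_i|^2),\qquad \frac{\Phi(h)}\tau\to\sum_{i\ge2}\theta_i\,\varphi_{|z_i|^2}(h)\,z_i, \tag{12}$$
*and the cell of $y_i$ shrinks to $x_i$ for $i\ge2$. In particular, for small $\tau$, every mirror with levels in $I$ satisfies $u>0$.*

*Proof.* Choose $\kappa>0$ such that, at every hole, the convex hull of the nearest lattice points contains the ball of radius $\kappa$ around the hole. Expanding the paraboloids at $x_i$ gives
$$u^0(x_i+\xi)\ge t+\frac{\kappa|\xi|}{r_1}-\frac{|\xi|^2}{2r_1},\qquad G(x_i+\xi,y_i,r_i)=t-\frac{z_i\cdot\xi}{r_i}-\frac{|\xi|^2}{2r_i}. \tag{13}$$
We have $2t\le r_i<r_1$. Choose $\varrho_0<\min_I2t\kappa/r_1$. Then $G(\cdot,y_i,r_i)\le u^0$, with equality only at $x_i$.

Consider a sequence along which $\tau\to0$ and $h$ converges. The radii are bounded, since $h\ge s_i/2-D^2/(2s_i)$, so we may assume that $s_i\to\bar s_i$. The cells of $\Lambda$ fill $P$ up to a volume $O(\tau)$, and $u\le s_1/2$ on them. As $h\ge t>0$, we get $\bar s_1>0$. The functions $u$ are then uniformly bounded, and their mean value identifies $\bar s_1=r_1$. Consequently $u\ge t-o(1)$. No cell is empty, so $\bar s_i\ge2t$.

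For $i\ge2$ we have $G(\cdot,y_i,\bar s_i)\le u^0$, since otherwise the faint targets would receive a mass bounded below. Equality holds at every limit point of the cells of $y_i$, and such points exist. Since $G$ is strictly increasing in the radius, $\bar s_i=r_i$ and these cells shrink to $x_i$.

Let $b_i=\int_{\operatorname{Lag}_{y_i}}(x-y_i)\,dx$, so that $\Phi=\sum_ib_i$. The identity $\int_P\nabla u=0$ reads $\sum_ib_i/s_i=0$. Therefore
$$\Phi=\sum_{i\ge2}\Big(1-\frac{s_1}{s_i}\Big)b_i .$$
Since $b_i/\tau\to\theta_iz_i$, this proves (12). ∎

**Corollary 17** (Density of the fluxes). *Let $\Lambda=\mathbb Z^d$.*

1. *For every continuous $\Psi:I\to\mathbb R^d$ and every $\eta>0$, there are a periodic target and a number $\tau>0$ such that $|\Phi/\tau-\Psi|<\eta$ on $I$.*
2. *There is a periodic target which admits, for every unit vector $n$, a mirror with a step normal to $n$ and with $u>0$.*

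*Proof.* Since $z_i$ may be replaced by $-z_i$, the limits in (12) fill the linear span of the functions $\varphi_a v$, with $0<a<\varrho_0^2$ and $v\in\mathbb R^d$. For small $a$,
$$\varphi_a=1-r_1\sum_{p\ge0}\binom{1/2}{p+1}a^p\,t^{-2p-1}.$$
A measure on $I$ that annihilates all the $\varphi_a$ thus annihilates $r_1t^{-3}(t^{-2})^p$ for every $p\ge0$. It vanishes by the Weierstrass theorem. Hence the span is dense, which proves (1).

For (2), let $\Psi$ vanish at the ends of $I$ and pass through the $2d$ signed coordinate vectors. Take $\eta=1/(3\sqrt d)$. For each $n$, the function $\Phi_n/\tau$ is less than $\eta$ at the ends of $I$ and greater than $2\eta$ somewhere. Any component $(h_-,h_+)$ of $\{\Phi_n>\eta\tau\}$ in $I$ satisfies (11). ∎

### 5.2. A planar example

Let $d=2$, let $\Lambda$ be the triangular lattice, and let $m=3$. Take for $x_2,x_3$ the two holes modulo $\Lambda$. Choose linearly independent vectors $z_2,z_3$ with $0<|z_2|<|z_3|<\varrho_0$, and set $\theta_2=\theta_3=1$.

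**Proposition 18.** *For small $\tau$, the following hold on $I$.*

1. *The map $h\mapsto s^h$ is analytic, and its derivative has positive entries.*
2. *Each $H_y$ is an analytic function of the levels near every constant $h\in I$. The kernel of $\mathrm DH(h)$, restricted to periodic vectors, consists of the constants.*
3. *The flux $\Phi$ is analytic and $\Phi(I)$ is not contained in a line. In particular, $\Phi$ is nondegenerate on $I$.*

*Proof.* We claim that, for small $\tau$ and all $h\in I$, the paraboloids of $s^h$ which are maximal at any given point have affinely independent gradients there. Otherwise, take counterexamples with $\tau\to0$ and pass to the limit, using periodicity and (12). In the limit, the maximal paraboloids are those of at most three nearest lattice points, together with one faint target if the point is a hole. By (13), the gradient of the latter is interior to the triangle formed by the other three. The dependent family must therefore consist of all four. For small $\tau$ the fourth gradient is still interior, and $s_i<s_1$. The expansion (13), made at the point where the four paraboloids meet, then shows that the cell of the faint target is a single point. This contradicts $\nu_i>0$.

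Thus the cells are bounded by finitely many regular arcs, which meet transversally in triple points. By the implicit function theorem and Green's formula, integrals of polynomials over the cells are analytic in the radii near $s^h$.

The Jacobian of the periodic map $r\mapsto(H_1,H_2,H_3)$ has zero column sums. Its off-diagonal entries are nonpositive, and they are negative when cells of the two classes share an arc, as in [7, §3.1]. Both faint classes are adjacent to $\Lambda$. By the Perron–Frobenius argument of [7, §3.2], the kernel is spanned by a positive vector. The mean height has positive partial derivatives, so $r\mapsto(H_2,H_3,\int_Pu_r)$ is a local analytic diffeomorphism. This proves (1), (2) and the analyticity of $\Phi$.

The functions $1/\mathsf r(t,a)=(\sqrt{t^2+a}-t)/a$, for distinct $a>0$, have distinct complex branch points and are linearly independent. So are $1,\varphi_{|z_2|^2},\varphi_{|z_3|^2}$. The limit curve in (12) therefore contains three non-collinear points, and so does $\Phi(I)$ for small $\tau$. ∎

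All three parts of Theorem 12 apply to this example, which we now fix.

### 5.3. Stability of the Laguerre cells

Let $L$ be a multiple of $8$. Let $\mathcal M_L$ be the set of $L\Lambda$-periodic mirrors with levels in $I$ and masses $H_y\ge\nu_y/2$. They have $N=3L^2$ targets per period, and $\|\cdot\|_1$ denotes the sum over these targets. As in [7], we normalize by fixing one coordinate. Let $K_L$ be the best constant in
$$\mu\big(\{T_\ell\ne T_{\ell'}\}\cap LP\big)\le K_L\,\|H(\ell)-H(\ell')\|_1,\qquad \ell,\ell'\in\mathcal M_L,\quad\ell_{y_1}=\ell'_{y_1}.$$

**Theorem 19** (Exponential instability). *There are $c,C>0$ such that, for all large $L$,*
$$e^{c\sqrt N}\le K_L\le e^{C\sqrt N}.$$
*Moreover, there are $\ell,\ell'\in\mathcal M_L$ with the same level at $y_1$ and the same mean height, such that*
$$\|H(\ell)-H(\ell')\|_1\le e^{-c\sqrt N},\qquad \mu\big(\{T_\ell\ne T_{\ell'}\}\cap LP\big)\ge c\,\mu(LP).$$

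*Proof.* **Step 1. Choice of a step.** By Proposition 18, $\det(\Phi',\Phi'')\ne0$ on some open subinterval of $I$. There the tangent rotates, so at some $h_0$ it is parallel to a primitive vector $e'\in\Lambda$. Choose the unit vector $n\perp e'$ with $\Phi_n''(h_0)<0$. Choose $h_-<h_0<h_+$ close to $h_0$, with $\Phi_n(h_-)=\Phi_n(h_+)$. Then (11) holds, $\Phi_n'(h_\pm)\ne0$, and $\Phi(h_-)\ne\Phi(h_+)$. Also, every mirror with levels in $[h_-,h_+]$ has $H\ge\nu/2$.

Let $\sigma$ be the monotone mirror of Theorem 15. It is invariant under $e'$. Complete $e'$ to a basis $(e,e')$ of $\Lambda$ with $e\cdot n>0$. The $p$-th *layer* is $\{y_1,y_2,y_3\}+pe+\mathbb Ze'$, and we write $\sigma(p)\in\mathbb R^3$ for its levels.

**Step 2. The step has exponential tails.** The sequence $E(p)=\sum_i(h_+-\sigma_i(p))$ is nonincreasing and tends to $0$ as $p\to+\infty$. It is positive by Lemma 3. Fix a large integer $W$. We claim that
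$$\limsup_{p\to+\infty}\frac{E(p+W)}{E(p-W)}<1 .$$
Otherwise the ratio tends to $1$ along a subsequence. Each component of $\sigma$ is monotone, so after a further extraction
$$h_+-\sigma_i(p+q)=E(p)(w_i+o(1)),\qquad|q|\le W,$$
where $w\ge0$ and $\sum_iw_i=1$. Linearizing $H(\sigma)=\nu$ on layer $p$ shows that $w$ is in the periodic kernel of $\mathrm DH(h_+)$. Hence $w_i=1/3$.

On these layers, $\sigma$ is therefore within $o(E(p))$ of the constant $k_p=h_+-E(p)/3$. By the Lipschitz form of (3), $j_\sigma=\Phi(k_p)+o(E(p))$ on a slab of width $1$. Lemma 14, applied to $\pm j_\sigma$, gives
$$\Phi_n(k_p)=\Phi_n(h_+)+o(E(p)).$$
This contradicts $\Phi_n'(h_+)\ne0$, and the claim follows. The same argument applies at $-\infty$. Thus $|\sigma_i(\pm p)-h_\pm|\le Ce^{-cp}$ for $p\ge0$.

**Step 3. Lower bound.** Write $L=8J$. Define a mirror which is $L$-periodic in the layer index by
$$\ell(p)=\begin{cases}h_-&p=0\text{ or }p=4J,\\ \sigma(p-J)&0<p<4J,\\ \sigma(p-7J)&4J<p<8J,\end{cases}$$
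and let $\ell'=\ell(\cdot+4J)$. Both mirrors belong to $\mathcal M_L$. They agree at $y_1$, and they have the same mean height because one is a translate of the other.

Outside a bounded neighbourhood of the layers $p\in4J\mathbb Z$, both have masses exactly $\nu$. In a larger bounded neighbourhood of those layers, $|\ell-\ell'|\le Ce^{-cJ}$ by Step 2. Lemma 2 gives
$$\|H(\ell)-H(\ell')\|_1\le CLe^{-cJ}.$$
On the layers $3J/2\le p\le5J/2$, the mirror $\ell$ is exponentially close to $h_+$, and $\ell'$ is exponentially close to $h_-$. Since $\Phi(h_+)\ne\Phi(h_-)$, the maps $T_{h_+}$ and $T_{h_-}$ differ on a subset of $P$ of positive area. By Lemma 2, $T_\ell\ne T_{\ell'}$ on a fixed fraction of $LP$.

**Step 4. Upper bound.** Let $r,r'$ be the radii of two mirrors of $\mathcal M_L$ that agree at $y_1$. Set
$$\eta=\|H(r)-H(r')\|_1,\qquad\bar r=r\vee r',\qquad v=\bar r-r\ge0.$$
We have $H(\bar r)\le H(r)\vee H(r')$, and the three mirrors have the same total mass. Hence $\|H(\bar r)-H(r)\|_1\le\eta$. We claim that
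$$v_{y'}+\eta\le C(v_y+\eta)\qquad\text{whenever }|y-y'|\le D. \tag{14}$$

Assume that $v_y<v_{y'}$. The ball $B=B(y,R_0+D)$ contains the cells of $y$ and $y'$, and only the targets of $Z=Y\cap B(y,R)$ receive light from $B$. Let $t<t'$ be consecutive values of $v|_Z$ in $[v_y,v_{y'}]$. Set $S=\{p\in Z:v_p\le t\}$ and
$$g=\max_{p\in S}G(\cdot,p,r_p)-\max_{p\in Z\setminus S}G(\cdot,p,r_p).$$
The function $g$ is uniformly Lipschitz on $B$. Both $\{g>0\}\cap B$ and $\{g<0\}\cap B$ have area at least $a_0=\min_i\nu_i/2$.

The set $A=\{0<g<t'/4\}\cap B$ has area at least $ct'$. This is clear if its area is at least $a_0/2$, since $t'$ is bounded. Otherwise $g\ge t'/4$ on an area at least $a_0/2$, and it follows from the $L^1$ Poincaré inequality on $B$ applied to $\min(g^+,t'/4)$.

Replacing $r$ by $\bar r$ lowers $g$ on $B$ by at least $t'/2-C_1t$. If $t'\ge4C_1t$, the targets of $S$ therefore lose the set $A$. By Lemma 2(2) and (3), they gain at most $Ct$ in total, since each of them gains no more than it would if its radius alone were increased. Thus $ct'-Ct\le C\eta$. In all cases, $t'+\eta\le C(t+\eta)$. Since $Z$ has bounded cardinality, this proves (14).

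Finally, $v=0$ on $L\Lambda$, and every target is joined to $L\Lambda$ by $O(L)$ steps of length at most $D$. So $r'-r\le v\le e^{CL}\eta$. Exchanging $r$ and $r'$ and using Lemma 2(2), we obtain $K_L\le e^{CL}$. ∎
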